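# Superlinear rates of the BFGS method and of variable metric updates corrected by the preceding vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan introduced a class of variable metric updates in quasi-product form in which the current difference vectors are corrected by the preceding ones. The class contains the BFGS update. We analyse its full-matrix methods with a Wolfe line search that tries the unit step first. The objective is a uniformly convex $C^2$ function of $N\ge2$ variables whose Hessian is bounded and is Lipschitz at the minimizer.

If the correction parameter is safeguarded and its modulus is bounded by a number less than one, the method converges globally and Q-superlinearly. Its error after $k$ iterations is at most $\omega^{(1+o(1))k^2/(2N-2)}$, where $\omega<1$ depends only on that bound. For BFGS we obtain $\omega=1/2$, while the earlier estimates known to us have the form $\exp(-ck\ln k)$. In every dimension $N\ge2$ we construct a quadratic showing that $1/2$ cannot be replaced by $0.44$. The sign rule of Vlček and Lukšan with modulus $1/3$ gives $\omega=2^{-3/2}$, so its worst-case asymptotic rate is strictly better than that of BFGS. A conjugate correction that is never applied twice in succession gives $(3N+1)$-step quadratic convergence.

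**Keywords:**
Unconstrained minimization, variable metric methods, BFGS update, quasi-product form, global convergence, superlinear rate, lower bounds.

## 1 Introduction

In this report we determine the worst-case asymptotic rate of the BFGS method, up to a constant factor in the exponent, and prove that corrections by the preceding vectors improve it.

We minimize $f:\mathbb R^N\to\mathbb R$, $N\ge2$, by a variable metric (VM) iteration $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$. Here $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. With $f_k=f(x_k)$, the stepsize satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k,\tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We write

$$y_k=g_{k+1}-g_k,\quad b_k=s_k^Ty_k,\quad u_k=s_k/\sqrt{b_k},\quad v_k=y_k/\sqrt{b_k},\quad B_k=H_k^{-1}.$$

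The index $k$ is often dropped, and $k\pm1$ is then written as $\pm$. Norms are Euclidean or spectral unless marked otherwise.

Vlček and Lukšan [16, Section 3] proposed a class of updates with a parameter $\sigma$ which mixes the pair $s,y$ with $s_-,y_-$. The value $\sigma=0$ gives BFGS, and the correction costs only $O(N)$ operations. They proved global convergence of a limited-memory version and observed savings for $|\sigma|\le1/2$ with a suitable sign. We ask whether the correction makes the update provably better than BFGS. An answer requires the true rate of BFGS itself.

Superlinear convergence of BFGS is classical [1], [5], [12]. The explicit rates of Rodomanov and Nesterov [15], Jin and Mokhtari [8], and Jin, Jiang and Mokhtari [7] have the form $(C/k)^{ck}$. Rates of the form $\exp(-ck^2)$ are known for greedy and random updates [14], [9], which require Hessian information. Powell [13] analysed unit steps on quadratics in two variables. With exact line searches the convergence is $N$-step quadratic [2], although its Q-order can be one [10]. Doubly exponential convergence is obtained in [18] by optimizing the curvature pair. We know no general bound beyond $\exp(-ck\ln k)$ for the ordinary method, which eventually takes unit steps.

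Our main estimate is

$$\limsup_{k\to\infty}\frac{2(N-1)}{k^2}\ln|x_k-x^*|\le\ln\omega.\tag{1.2}$$

It holds for uniformly convex $f$ with a bounded continuous Hessian that is Lipschitz at the minimizer $x^*$, for any $x_0$ and $H_0$, when the unit step is tried first. More precisely:

- every safeguarded choice with $|\sigma_k|\le\bar\sigma<1$ satisfies (1.2) with $\omega=1-(1-\bar\sigma)^2/2$, which equals $1/2$ for BFGS;
- for BFGS, (1.2) with $\omega=0.44$ fails on a quadratic in every dimension $N\ge2$;
- the sign rule of [16] with modulus $1/3$ satisfies (1.2) with $\omega=2^{-3/2}<0.354$;
- an alternating use of the conjugate choice from [16, Lemma 3.1] is $(3N+1)$-step quadratically convergent.

All results concern methods that keep the whole matrix $H_k$. We claim nothing for the limited-memory version.

The last result belongs to a line of work on termination without exact line searches. Powell [11] skipped alternate updates, Davidon [4] used projections, and Vlček and Lukšan [17] corrected the difference vectors recursively. Gay [6] proved $2N$-step quadratic convergence of Broyden's method.

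Section 2 gives the inverse and the determinant of the update. In Section 3 we apply these formulas to a complex matrix and obtain the counting lemma on which the rates rest. The algorithms are stated in Section 4, their global convergence is proved in Section 5 and their rates in Section 6. The lower bound for BFGS is constructed in Section 7.

## 2 The update and its inverse

For $|\sigma|<1$ we denote

$$\bar u=u-\sigma u_-,\quad \bar v=v-\sigma v_-,\quad p=u^Tv_-,\quad q=u_-^Tv,\quad \nu=1-\sigma^2,\quad \beta=1-\sigma q.$$

For $\beta\ne0$, update (3.1) of [16] reads

$$H_+=\mathcal U(H):=\frac{\nu}{\beta^2}\bar u\bar u^T+\bar VH\bar V^T,\qquad \bar V=I-\frac1\beta\bar u\bar v^T.\tag{2.1}$$

In the following lemma the vectors are real, with $u^Tv=u_-^Tv_-=1$, but $H$ may be complex. Transposition never includes conjugation. For real $H$, the first two assertions are contained in [16, Theorem 3.1].

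**Lemma 2.1.** *Let $H=H^T$ have a positive definite real part, $Hv_-=u_-$ and $\beta\neq0$. Then $H_+$ has a positive definite real part and $H_+v=u$. Denoting*

$$c=u^TBu,\quad D=\nu(c-p^2)+(p-\sigma)^2,\quad w=B\bar u+\frac{\sigma(\sigma-p)}{\nu}\bar v,$$

*we have $D\ne0$, $w^Tu=D/\nu$ and*

$$\det H_+=\frac D{\beta^2}\det H,\qquad B_+=B+\frac1\nu\bar v\bar v^T-\frac\nu Dww^T.\tag{2.2}$$

**Proof.** (i) The real part of $H_+$ is $\mathcal U(\operatorname{Re}H)$, a sum of two positive semidefinite terms. For real $x\ne0$, the first term gives a positive value if $x^T\bar u\ne0$; otherwise $\bar V^Tx=x$ and the second does. In particular, $H_+$ is nonsingular, as is $H$. Since $\bar u^Tv=\beta$, we have $\bar V^Tv=\sigma v_-$ and

$$H_+v=\sigma u_-+\frac{\nu-\sigma(q-\sigma)}\beta\bar u=u.$$

(ii) Put $\phi=\nu+\bar v^TH\bar v\ne0$, $\tilde B=B+\bar v\bar v^T/\nu$ and $z=\bar u-(\beta/\phi)H\bar v$. Expanding (2.1), we get

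$$H_+=\tilde B^{-1}+(\phi/\beta^2)zz^T,\qquad \det\tilde B^{-1}=(\nu/\phi)\det H.$$

From $\tilde BH\bar v=(\phi/\nu)\bar v$ and $\bar u^T\bar v-\beta=\sigma(\sigma-p)$ we obtain $\tilde Bz=w$. Since $\bar u^TB\bar u=c-p^2+(p-\sigma)^2$, we also obtain

$$\beta^2/\phi+z^T\tilde Bz=\bar u^TB\bar u+(\bar u^T\bar v-\beta)^2/\nu=D/\nu.$$

The rank-one formulas for the determinant and the inverse now give $D\neq0$ and (2.2). Finally, $w^Tu=c-\sigma p+\sigma(\sigma-p)(1-\sigma p)/\nu=D/\nu$. □

## 3 Determinant estimates for the quadratic model

Let $e_k$, $k\ge l-1$, be arbitrary real unit vectors and let $|\sigma_k|\le\bar\sigma<1$. Finite sequences can be extended arbitrarily. In this section the constants in $O(\cdot)$ depend only on $\bar\sigma$. Define

$$\rho_k=e_k^Te_{k-1},\quad\bar e_k=e_k-\sigma_ke_{k-1},\quad\hat\beta_k=1-\sigma_k\rho_k,\quad W_k=I-\bar e_k\bar e_k^T/\hat\beta_k.$$

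Since $2\hat\beta-|\bar e|^2=\nu$, we have

$$W^2=I-(\nu/\hat\beta^2)\bar e\bar e^T,\qquad\|W\|\le1,\qquad We=\sigma e_-.\tag{3.1}$$

Thus for $u=v=e$ and $u_-=v_-=e_-$, update (2.1) becomes $I-H_+=W(I-H)W$. We therefore study real symmetric matrices satisfying

$$F_le_{l-1}=0,\qquad F_{k+1}=W_kF_kW_k,\quad k\ge l.\tag{3.2}$$

By (3.1), $F_ke_{k-1}=0$ for all $k\ge l$.

For $\delta>0$, the complex matrices $M_k=I+(\mathrm i/\delta)F_k$ obey the same update (2.1), so Lemma 2.1 applies to them. Their inverses $Z_k$ act approximately as projections onto the eigenvectors of $F_k$ with eigenvalues of modulus below $\delta$. Diagonalizing $F_k$, we see that

$$\|Z_k\|\le1,\quad\|Z_kF_k\|\le\delta,\quad Z_ke_{k-1}=e_{k-1},\quad\operatorname{Re}Z_k\succeq0.\tag{3.3}$$

Put $n_k=e_k-\rho_ke_{k-1}$ and $z_k=n_k^TZ_kn_k=e_k^TZ_ke_k-\rho_k^2$. Then $|z_k|\le1-\rho_k^2$ and $\operatorname{Re}z_k\ge0$. Lemma 2.1 gives

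$$\theta_k:=\frac{|\det M_{k+1}|}{|\det M_k|}=\frac{|\nu_kz_k+(\rho_k-\sigma_k)^2|}{\hat\beta_k^2}\le1-\frac{\nu_k}{\hat\beta_k^2}\left(1-\rho_k^2-|z_k|\right)\le1,\tag{3.4}$$

where we used $\hat\beta^2=(\rho-\sigma)^2+\nu(1-\rho^2)$. Since $|\det M_k|\ge1$ and $F_l$ has rank at most $N-1$,

$$\sum_{k\ge l}\ln(1/\theta_k)\le\Phi:=(N-1)\ln(1+\|F_l\|/\delta).\tag{3.5}$$

A step which reduces the error by a factor much larger than $\delta$ will turn out to make $Z_ke_{k+1}$ small. We show that this can happen only $O(\Phi)$ times.

**Lemma 3.1.** *If $|Z_ke_{k+1}|\le\eta\le1$, then*

$$|z_k|\le1-\rho_k^2-\rho_{k+1}^2+O(\eta),\tag{3.6}$$

$$|z_{k+1}|\le\sigma_k^2\rho_{k+1}^2/\nu_k+O(\eta/\theta_k).\tag{3.7}$$

**Proof.** (i) We have $|e_+^Te_-|=|e_+^TZe_-|\le\eta$. Hence $n=\gamma e_++n'$ with $n'\perp e_+$ and $\gamma=\rho_++O(\eta)$. Therefore $|z|\le|n'|^2+3\eta=1-\rho^2-\gamma^2+3\eta$, which gives (3.6).

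(ii) Apply (2.2) with $B=Z$ and $D=\nu z+(\rho-\sigma)^2$. Here $e_+^T\bar e=\rho_++O(\eta)$ and $e_+^Tw=\sigma(\sigma-\rho)\rho_+/\nu+O(\eta)$. Thus

$$z_+=\frac{\rho_+^2}\nu\left(1-\frac{\sigma^2(\rho-\sigma)^2}D\right)-\rho_+^2+O(\eta/\theta)=\frac{\sigma^2\rho_+^2z}D+O(\eta/\theta).$$

Since $\operatorname{Re}z\ge0$, we have $|D|\ge\nu|z|$, and (3.7) follows. □

The next inequality is needed only for the sign rule.

**Lemma 3.2.** *For $0\le t\le1$,*

$$h(t):=\frac{(3t-1)^2+t^2}{(3-t)^2}\le\max\left(\frac18,\ \frac75t^4\right).$$

**Proof.** The inequality $h(t)\le1/8$ is equivalent to $79t^2-42t-1\le0$, which holds on $[0,0.55]$. On $[0.55,1]$, the convex function $t^2(3-t)$ lies above its tangent $(72t-20)/27$ at $t=2/3$. It thus suffices to prove

$$\sqrt{(3t-1)^2+t^2}\le\sqrt{7/5}\,(72t-20)/27$$

on this interval. The left side is convex, so we check the endpoints. There its squares are $0.725$ and $5$, while those of the right side exceed $0.73$ and $5.1$. □

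**Lemma 3.3.** *(a) Let $\omega=1-(1-\bar\sigma)^2/2$ and $\omega<\omega'<1$. There is $\eta\in(0,1)$, depending only on $\bar\sigma$ and $\omega'$, such that*

$$\#\{k\ge l:\ |Z_ke_{k+1}|\le\eta\}\le\Phi/\ln(1/\omega').\tag{3.8}$$

*(b) The same holds with $\omega=2^{-3/2}$, provided that $|\sigma_k|=1/3$ and $\sigma_k\rho_k\ge-\eta$ for all $k\ge l$.*

**Proof.** (i) By (3.5), at most $2\Phi/\ln(1/\eta)$ indices have $\theta_k<\sqrt\eta$. Let $\mathcal A$ be any finite set of the other indices counted in (3.8). For these, the errors in Lemma 3.1 are $O(\sqrt\eta)$. It suffices to prove

$$\prod_{k\ge l}\theta_k\le\left(\omega+O(\sqrt\eta)\right)^{\#\mathcal A},\tag{3.9}$$

since (3.8) then follows from (3.5) for small $\eta$. Below, $\lesssim$ and $\gtrsim$ denote inequalities up to an additive $O(\sqrt\eta)$.

(ii) In case (a) we have $\nu_k/\hat\beta_k^2\ge(1-\bar\sigma)/(1+\bar\sigma)$. For $k\in\mathcal A$, relations (3.4), (3.6) and (3.7) give

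$$(1-\theta_k)+(1-\theta_{k+1})\gtrsim\frac{1-\bar\sigma}{1+\bar\sigma}\left[\rho_{k+1}^2+\max\left(0,1-\frac{\rho_{k+1}^2}{1-\bar\sigma^2}\right)\right]\ge(1-\bar\sigma)^2.$$

Hence $\theta_k\theta_{k+1}\lesssim\omega^2$. Each factor occurs in at most two such products, which proves (3.9).

(iii) In case (b), either $\sigma_k\rho_k\ge0$ or $|\rho_k|\le3\eta$. For $k\in\mathcal A$ the same relations give

$$\theta_k\lesssim1-\tfrac89\rho_{k+1}^2,\qquad\theta_{k+1}\lesssim h(|\rho_{k+1}|),\qquad\rho_k^2+\rho_{k+1}^2\lesssim1.$$

The maximum of $\frac75t^4(1-\frac89t^2)$ is $21/80<\omega$. By Lemma 3.2, therefore, $\theta_k\theta_{k+1}\lesssim\omega$. If also $k-1\in\mathcal A$, then $\theta_k\lesssim h(|\rho_k|)$ as well. Since both factors are at most one,

$$\theta_k\theta_{k+1}\lesssim\max\left(\tfrac18,\ \tfrac{49}{25}(\rho_k\rho_{k+1})^4\right)\lesssim\tfrac18=\omega^2.$$

To a maximal run $j,\dots,j+m-1$ in $\mathcal A$ assign the factors $\theta_j,\dots,\theta_{j+m}$. Different runs receive different factors. Pair the factors starting from the end. For even $m$ we get $m/2$ pairs bounded by $\omega^2$. For odd $m$ we get $(m-1)/2$ such pairs and one pair bounded by $\omega$. This proves (3.9). □

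## 4 Application to line search methods

We state a general algorithm and two particular rules for $\sigma$. Each algorithm stops if $g_k=0$.

**Algorithm 4.1** (General correction)

*Data:* Bounds $\bar\sigma\in[0,1)$ and $\lambda\in(0,1)$, and the constants in (1.1).

*Step 0: Initiation.* Take any $x_0$ and any symmetric positive definite $H_0$. Set $k=0$.

*Step 1: Line search.* Set $d_k=-H_kg_k$. Take $t_k=1$ if this satisfies (1.1), and any $t_k>0$ satisfying (1.1) otherwise. Form $x_{k+1}$, $u_k$ and $v_k$.

*Step 2: Parameter.* If $k=0$, set $\sigma_0=0$. Otherwise choose $\sigma_k$ with $|\sigma_k|\le\bar\sigma$ and $\sigma_kq_k\le\lambda$.

*Step 3: Update.* Compute $H_{k+1}$ by (2.1), increase $k$ and return to Step 1.

The condition $\sigma q\le\lambda$ is the safeguard used in [16]. For $\bar\sigma=0$ we have the ordinary BFGS method. The next two algorithms specify Step 2 for $k\ge1$.

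**Algorithm 4.2** (Sign rule; $\bar\sigma=1/3$, $\lambda=1/2$)

*Step 2:* Choose $\sigma_k=\pm1/3$ so that $\sigma_kp_k\ge0$ or $\sigma_kq_k\ge0$. If $\sigma_kq_k>1/2$, replace $\sigma_k$ by $1/(2q_k)$.

This covers the rule of [16, Algorithm 4.5] with modulus $1/3$, one of the values tested there.

**Algorithm 4.3** (Alternating conjugate correction; $\bar\sigma=\lambda=3/4$)

*Step 2:* If $|p_k|\le3/4$, $|q_k|\le1$ and iteration $k-1$ was not corrected, set $\sigma_k=p_k$ and call iteration $k$ *corrected*. Otherwise set $\sigma_k=0$.

## 5 Global convergence

**Assumption 5.1.** *The function $f$ is twice continuously differentiable and $\underline GI\preceq\nabla^2f(x)\preceq\overline GI$ for all $x$, where $0<\underline G\le\overline G<\infty$. Its minimizer $x^*$ satisfies $\|\nabla^2f(x)-\nabla^2f(x^*)\|\le\Lambda|x-x^*|$ for all $x$.*

The algorithms are invariant under affine changes of variables. From now on we use coordinates in which $x^*=0$ and $\nabla^2f(0)=I$, and all constants refer to these coordinates. We denote

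$$e_k=s_k/|s_k|,\quad E_k=I-H_k,\quad r_k=|x_{k+1}|/|x_k|,\quad\epsilon_k=\Lambda\max(|x_{k-1}|,|x_k|,|x_{k+1}|),$$

with $x_{-1}=x_0$, and define $\rho_k$ and $W_k$ as in Section 3.

We have $y_k=G_ks_k$, where $G_k$ is the average Hessian along the step. Both $G_k$ and $G_{k-1}$ lie within $\epsilon_k$ of $I$. Thus $u,v=e+O(\epsilon)$ and $u_-,v_-=e_-+O(\epsilon)$. Since $\hat\beta\ge1-\bar\sigma$, there are $\epsilon^*,C_0>0$, depending only on $\bar\sigma$, such that $\epsilon_k\le\epsilon^*$ implies

$$|p_k-\rho_k|+|q_k-\rho_k|\le C_0\epsilon_k,\qquad\|I-\mathcal U_k(I-E)-W_kEW_k\|\le C_0\epsilon_k(1+\|E\|)\tag{5.1}$$

for every symmetric $E$. For $k=0$ only the second inequality is used. Moreover, $H_ky_{k-1}=s_{k-1}$ gives

$$|E_ke_{k-1}|\le\epsilon_k\|H_k\|,\qquad k\ge1.\tag{5.2}$$

The next proof uses a weighted form of the function of Byrd and Nocedal [3], followed by bounded deterioration [1], [5]. The weight is needed because for $\sigma\neq0$ a very small value of $u^TBu$ increases $\det B$ only by a factor near $1/\sigma^2$.

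**Theorem 5.1.** *Let Assumption 5.1 hold and let Algorithm 4.1 not terminate. Then $H_k$ and $B_k$ are bounded, $t_k=1$ for all large $k$, and $r_k\to0$.*

**Proof.** (i) By Assumption 5.1, the vectors $u,v$ and the numbers $p,q$ are bounded. Further,

$$\underline G|s_k|^2/2\le-g_k^Ts_k\le(f_k-f_{k+1})/\varepsilon_1\to0.$$

The Hessian is uniformly continuous on the initial level set. Hence $p_k-q_k=u_k^T(G_{k-1}-G_k)u_{k-1}\to0$.

(ii) For $\alpha>0$, the function $\psi(B)=\alpha\operatorname{Tr}B-\ln\det B$ is bounded below. By (2.2),

$$\psi(B_+)-\psi(B)=\alpha|\bar v|^2/\nu-\alpha\nu|w|^2/D+\ln(D/\beta^2).\tag{5.3}$$

Since $|w|\ge D/(\nu|u|)$ and $\beta\ge1-\lambda$, these increments are bounded above.

Define $\gamma>0$ by $\exp(-2\gamma)=(1+\bar\sigma^2)/2$, and fix $\alpha$ so that always $\alpha|\bar v|^2/\nu\le\gamma$. The Schwarz inequality gives $p^2=(u^TBu_-)^2\le c$. Therefore $D/\beta^2-\sigma^2\to0$ uniformly as $c\to0$ and $p-q\to0$. Thus there is $c_0>0$ such that (5.3) is at most $-\gamma$ whenever $c\le c_0$ and $k$ is large.

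Let $c>c_0$ and let $\vartheta$ be the angle between $d$ and $-g$. With a constant $C$ independent of $k$,

$$D\le Cc,\qquad\ln(D/\beta^2)\le Cc,\qquad|w|\ge|Bu|-C\ge c\left(\frac1{|u|\cos\vartheta}-\frac C{c_0}\right).$$

Hence there is $\zeta>0$ such that (5.3) is again at most $-\gamma$ if $\cos\vartheta\le\zeta$.

Since $\psi$ is bounded below, $\cos\vartheta>\zeta$ holds in a fixed positive fraction of the first $k$ iterations, for all large $k$. Conditions (1.1) and Assumption 5.1 give

$$f_k-f_{k+1}\ge2\varepsilon_1(1-\varepsilon_2)(\underline G/\overline G)\cos^2\vartheta_k\,(f_k-f(0)).$$

The convergence is therefore R-linear, and $\sum\epsilon_k<\infty$.

(iii) If $aI\preceq H\preceq a'I$ with $0<a\le1\le a'$, then $a\,\mathcal U(I)\preceq\mathcal U(H)\preceq a'\mathcal U(I)$. By (5.1), $\mathcal U_k(I)=I+O(\epsilon_k)$. Thus $H_k$ and $B_k$ are bounded. In the Frobenius norm, (3.1) and (5.1) now yield

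$$\|E_+\|_F^2\le\|EW\|_F^2+O(\epsilon)=\|E\|_F^2-(\nu/\hat\beta^2)|E\bar e|^2+O(\epsilon).$$

Hence $E_k\bar e_k\to0$. By (5.2), $E_ke_k\to0$, and so $(B_k-I)e_k=B_kE_ke_k\to0$.

It follows that $g_k+d_k=o(|d_k|)$ and $x_k+d_k=o(|x_k|)$. Consequently $g_k^Td_k\sim-|x_k|^2$, $f(x_k+d_k)-f_k\sim-|x_k|^2/2$ and $\nabla f(x_k+d_k)^Td_k=o(|x_k|^2)$. The unit step is thus eventually accepted, and $r_k\to0$. □

## 6 Rate of convergence

We compare $E_k$ with the model (3.2), driven by the actual directions $e_k$ and parameters $\sigma_k$. Let $\Pi_k=I-e_ke_k^T$, and start the model from $F_l=\Pi_{l-1}E_l\Pi_{l-1}$.

**Lemma 6.1.** *Let $l\ge1$ and $\Lambda|x_{l-1}|\le\epsilon^*$. Suppose that $t_k=1$, $r_k\le1/2$ and $\|E_k\|\le K$ for $k\ge l-1$. There is $C_1$, depending only on $\bar\sigma$, such that $\delta_l=C_1(1+K)\Lambda|x_{l-1}|$ satisfies*

$$|x_{k+1}-F_kx_k|\le\delta_l|x_k|,\qquad|p_k-\rho_k|+|q_k-\rho_k|\le\delta_l,\qquad k\ge l.\tag{6.1}$$

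*For every positive $\delta\ge\delta_l$ and $k\ge l$,*

$$|Z_ke_{k+1}|\le4\delta/r_k+2r_{k+1}.\tag{6.2}$$

**Proof.** We have $\sum_{k\ge l}\epsilon_k\le2\Lambda|x_{l-1}|$ and $\|E_l-F_l\|\le2|E_le_{l-1}|$. Since $\|W_k\|\le1$, the errors in (5.1) and (5.2) at most add up. Thus $\|E_k-F_k\|=O((1+K)\Lambda|x_{l-1}|)$. Now (6.1) follows from (5.1) and

$$x_{k+1}=E_kx_k-H_k(g_k-x_k),\qquad|g_k-x_k|\le\Lambda|x_k|^2.\tag{6.3}$$

By (3.3) and (6.1), $|Z_kx_{k+1}|\le2\delta|x_k|$. Together with $s_{k+1}=x_{k+2}-x_{k+1}$ and $|s_{k+1}|\ge|x_{k+1}|/2$, this gives (6.2). □

**Lemma 6.2.** *Let the assumptions of Lemma 6.1 hold, and let Lemma 3.3 (a) or (b) apply with $\omega'$ and $\eta$. Suppose that $r_k\le\eta/4$ for $k\ge l$, and put $K'=1+8K/\eta$. If an integer $m\ge0$ satisfies $8\delta_l/\eta\le(\omega')^m$, then*

$$|x_{l+m}|\le(K')^m(\omega')^{m(m+1)/(2N-2)}|x_l|.\tag{6.4}$$

**Proof.** We may assume $x_{l+m}\neq0$. Let $r$ be the $j$th largest of $r_l,\dots,r_{l+m-1}$. We claim that $r\le K'(\omega')^{j/(N-1)}$. This is clear if $r\le8\delta_l/\eta$. Otherwise take $\delta=\eta r/8$. By (6.2), at least $j$ indices are counted in (3.8), so

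$$j\ln(1/\omega')\le(N-1)\ln\left(1+\frac{8K}{\eta r}\right)\le(N-1)\ln\frac{K'}r.$$

This proves the claim. Multiplying over $j=1,\dots,m$, we get (6.4). □

**Theorem 6.1.** *Under Assumption 5.1, Algorithm 4.1 either terminates or satisfies (1.2) with $\omega=1-(1-\bar\sigma)^2/2$. In particular, one can take $\omega=1/2$ for the BFGS method. For Algorithm 4.2 one can take $\omega=2^{-3/2}$.*

**Proof.** Fix $\omega'\in(\omega,1)$ and the corresponding $\eta$. By Theorem 5.1, Lemma 6.2 applies for all large $l$, with a common $K$. For Algorithm 4.2 we can use case (b) of Lemma 3.3. Indeed, (5.1) gives $|q_k|\le1+o(1)$, so eventually $|\sigma_k|=1/3$, and it also gives $\sigma_k\rho_k\ge-o(1)$.

Fix $\alpha\in(0,1)$ and put $l=\lceil\alpha k\rceil$, $m=k-l$. Superlinear convergence implies $|x_{l-1}|^{1/k}\to0$. Hence $8\delta_l/\eta\le(\omega')^m$ for large $k$. By (6.4), the left side of (1.2) is at most $(1-\alpha)^2\ln\omega'$. Let $\alpha\to0$ and $\omega'\to\omega$. □

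Near the solution, a bound of the same type holds from the first iteration. Its constants depend neither on the dimension nor on the condition number.

**Theorem 6.2.** *There is $c^*>0$, depending only on $\bar\sigma$, with the following property. Let Assumption 5.1 hold, and let $\|I-H_0\|\le c^*$ and $\Lambda|x_0|\le c^*$ in the coordinates of Section 5. Then Algorithm 4.1, run with $t_k=1$ throughout, satisfies*

$$|x_k|\le2^{-k}\left(1-\frac{(1-\bar\sigma)^2}4\right)^{k^2/(16N)}|x_0|,\qquad k\ge1.$$

**Proof.** Take $\omega'=1-(1-\bar\sigma)^2/4\ge3/4$ in Lemma 3.3 (a). As long as $\|E_j\|\le1$ and $r_j\le1/8$ for $j<k$, we have $\sum_{j<k}\epsilon_j\le3c^*$. Then (5.1) and (6.3) give $\|E_k\|=O(c^*)$ and $r_k=O(c^*)$, with constants depending only on $\bar\sigma$. For small $c^*$ these bounds hold for all $k$ by induction. We can therefore arrange that $r_k\le\min(1/8,\eta/4)$, $K'\le2$ and $8\delta_l/\eta\le8^{1-l}$.

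Apply (6.4) with $l=\lfloor k/2\rfloor+1$ and $m=k-l\le l-1$. The assertion follows from $|x_l|\le8^{-l}|x_0|$, $2^m8^{-l}\le2^{-k}/4$ and $m(m+1)\ge k^2/8-1/2$. □

Relation (3.7) suggests how to do much better. After a BFGS update, $z_{k+1}$ is nearly zero. The choice $\sigma_{k+1}\approx\rho_{k+1}$ then makes the whole numerator in (3.4) nearly zero. Algorithm 4.3 is built on this observation.

**Theorem 6.3.** *Under Assumption 5.1, Algorithm 4.3 either terminates or satisfies*

$$|x_{k+3N+1}|\le C\Lambda|x_k|^2$$

*for some $C$ and all large $k$. In particular, it terminates on every strictly convex quadratic.*

**Proof.** Let $l$ be large and let $\delta>0$ satisfy $\delta_l\le\delta\le0.005$. We prove

$$|x_{l+3N}|\le C\delta|x_l|,\tag{6.5}$$

where $C$ denotes constants independent of $l$ and $\delta$. The theorem follows on letting $\delta\to\delta_l$; for a quadratic we have $\Lambda=0$.

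(i) Fix $\eta$ so small that the error term in (3.6) is at most $0.1$. We may assume that $r_k\ge8\delta/\eta$ for $l\le k<l+3N$, since otherwise (6.5) holds. For these $k$, relations (6.2) and (3.6) give $\rho_k^2+\rho_{k+1}^2\le1.1$. Thus one of $|\rho_k|,|\rho_{k+1}|$ is less than $0.742$.

By (6.1), one of the iterations $k,k+1$ has $|p|\le3/4$ and $|q|\le1$. Either it or its predecessor is corrected. Hence each of $N$ consecutive triples in $l+1,\dots,l+3N$ contains a corrected iteration. We obtain $N$ disjoint pairs $(j,j+1)$, $l\le j<l+3N$, with $\sigma_j=0$ and $\sigma_{j+1}=p_{j+1}$.

(ii) Consider such a pair. By (2.2) and (3.4),

$$\theta_j=|e_j^TZ_je_j|,\qquad(e_j^TZ_je_j)\,z_{j+1}=\det\left([e_j,e_{j+1}]^TZ_j[e_j,e_{j+1}]\right),$$

and $\theta_{j+1}\le16(|z_{j+1}|+\delta^2)$. The determinant does not change if a multiple of $e_j$ is added to $e_{j+1}$. Put

$$a=s_{j+1}+e_je_j^TF_j\Pi_jx_{j+1}.$$

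Then $|a|\le C|x_{j+1}|$. Since $F_{j+1}=\Pi_jF_j\Pi_j$, relation (6.1) gives

$$a=F_j(\Pi_jx_{j+1}-x_j)+O(\delta|x_j|).$$

Hence $|Z_ja|\le C\delta|x_j|$ by (3.3). The modulus of the determinant is at most $2|a||Z_ja|/|s_{j+1}|^2\le C\delta/r_j$. Therefore $\theta_j\theta_{j+1}\le C\delta/r_j$.

(iii) Multiplying over the $N$ pairs and using (3.5), we get

$$(1+K/\delta)^{1-N}\le C\delta^N\Big/\prod_jr_j.$$

Thus $\prod_jr_j\le C\delta$. All other ratios $r_k$ are less than one, which proves (6.5). □

## 7 A lower bound for the BFGS method

We first construct a self-similar solution of the limiting recurrence and then a true BFGS sequence which approaches it. Denote $n=N-1$ and $J(a)=(I+aa^T)^{-1/2}$ for $a\in\mathbb R^n$. Part (ii) of the next proof follows Stieltjes' idea of obtaining the zeros of a polynomial by minimizing an energy.

**Lemma 7.1.** *For every $n\ge1$ there are $\omega\in(0.44,1)$, a symmetric positive definite matrix $T_*$, an orthogonal matrix $Q$ and a vector $a_*\ne0$ such that, with $\mu=\omega^{1/n}$ and $J=J(a_*)$,*

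$$JT_*J=\mu QT_*Q^T,\qquad\frac{\sqrt{1+|a_*|^2}}{a_*^TT_*a_*}\,JT_*a_*=Qa_*.\tag{7.1}$$

*For $n=1$ one can take $\omega=1/2$.*

**Proof.** (i) For $\omega\in(0,1)$ write $\mu=\omega^{1/n}=\exp(-\Delta)$. Let $\tau(\omega)$ be the largest eigenvalue of the symmetric tridiagonal matrix of order $n+1$ with zero diagonal and off-diagonal entries

$$\left[\mu^{n-1}(1-\mu^j)(1-\mu^{n+1-j})\right]^{1/2},\qquad1\le j\le n.\tag{7.2}$$

Since $1-\mu^j\ge\mu^{j/2}j\Delta$, these entries are at least $\omega^{3/4}\Delta\sqrt{j(n+1-j)}$. The matrix with off-diagonal entries $\sqrt{j(n+1-j)}$ has the eigenvalue $n$, with the positive eigenvector $\binom nj^{1/2}$, $0\le j\le n$. Hence $\tau(\omega)\ge\omega^{3/4}\ln(1/\omega)$.

As $\ln(1/0.44)>0.82>0.44^{1/4}$, we have $\tau(0.44)>0.44$. Also $\tau(\omega)\to0$ as $\omega\to1$. We can thus fix $\omega\in(0.44,1)$ with $\tau(\omega)=\omega$. For $n=1$ we have $\tau(\omega)=1-\omega$, so $\omega=1/2$.

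(ii) For $|t|>\Delta$ define the odd function

$$\phi(t)=\ln\frac{\sinh((t+\Delta)/2)}{\sinh((t-\Delta)/2)}.$$

It is bounded at infinity and tends to $+\infty$ logarithmically as $t\downarrow\Delta$. The function

$$\sum_{i=1}^n\xi_i^2-\sum_{i>j}\int_\Delta^{\xi_i-\xi_j}\phi(t)\,dt$$

is therefore continuous and coercive on the set where all $\xi_{i+1}-\xi_i\ge\Delta$. At a boundary point its derivative towards an interior point is $-\infty$. So it has an interior minimizer, at which $2\xi_i=\sum_{j\ne i}\phi(\xi_i-\xi_j)$.

Put $\ell_i=\exp\xi_i$, $P(t)=\prod_j(t-\ell_j)$ and $\tilde P(t)=\prod_j(t-\mu\ell_j)$. For $j\ne i$ we have $\exp\phi(\xi_i-\xi_j)=(\ell_i-\mu\ell_j)/(\mu\ell_i-\ell_j)$. Thus

$$\ell_i<\mu\ell_{i+1}\quad(i<n),\qquad\tilde P(\ell_i)=-\ell_i^2P(\mu\ell_i)\quad(i\le n).\tag{7.3}$$

(iii) By (7.3), $P(t)$ divides $\tilde P(t)+t^2P(\mu t)$. The extreme coefficients show that the quotient is $\omega-\tau t+\omega t^2$ for some $\tau$. Write $P(t)=\sum_{j=0}^n(-1)^j\pi_jt^{n-j}$, where $\pi_j>0$, and set $\pi_{-1}=\pi_{n+1}=0$. The remaining coefficients give

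$$(\mu^{j-1}-\omega)\pi_{j-1}+(\mu^{n-j-1}-\omega)\pi_{j+1}=\tau\pi_j,\qquad0\le j\le n.$$

So $\pi$ is a positive eigenvector of a nonnegative tridiagonal matrix which is diagonally similar to the matrix (7.2). By the Perron–Frobenius theorem, $\tau=\tau(\omega)=\omega$. The equation for $j=0$ now yields

$$(1-\mu)\sum_i\ell_i=\mu.\tag{7.4}$$

(iv) The numbers $\kappa_i=\tilde P(\ell_i)/P'(\ell_i)$ are positive by (7.3), and

$$\tilde P(t)/P(t)=1+\sum_i\kappa_i/(t-\ell_i).\tag{7.5}$$

Setting $t=0$ gives $\sum\kappa_i/\ell_i=1-\omega$. Letting $t\to\infty$ and using (7.4) gives $\sum\kappa_i=\mu$. Define

$$T_*=\operatorname{diag}(\ell_i),\qquad\zeta=(\sqrt{\kappa_i})_{i=1}^n,\qquad a_*=(\omega T_*)^{-1/2}\zeta,\qquad S=JT_*^{1/2}.$$

Then $1+|a_*|^2=1/\omega$, $a_*^TT_*a_*=\mu/\omega$ and $S^TS=T_*-\zeta\zeta^T$. By (7.5), $S^TS$ has the eigenvalues $\mu\ell_i$. Let $\chi_i$ be its unit eigenvectors. From $T_*=S^TS+\zeta\zeta^T$ we get $P(t)/\tilde P(t)=1-\sum_i(\chi_i^T\zeta)^2/(t-\mu\ell_i)$, so

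$$(\chi_i^T\zeta)^2=-\frac{P(\mu\ell_i)}{\mu^{n-1}P'(\ell_i)}.$$

The matrix $SS^T=JT_*J$ has the unit eigenvectors $S\chi_i/\sqrt{\mu\ell_i}$. The left side of the second equation in (7.1) equals $S\zeta/\mu$. By (7.3), its squared component along the $i$th of these eigenvectors is

$$(\ell_i/\mu)(\chi_i^T\zeta)^2=\kappa_i/(\omega\ell_i)=(a_*)_i^2.$$

Taking these eigenvectors, with suitable signs, as the columns of $Q$, we obtain (7.1). □

**Theorem 7.1.** *For every $N\ge2$ there is $\omega_N\in(0.44,1/2]$, with $\omega_2=1/2$, which has the following property. For any constants in (1.1), there are a quadratic with Hessian arbitrarily close to $I$ and a starting point such that the BFGS method with $H_0=I$ accepts every unit step and*

$$\ln|x_k-x^*|=\frac{k^2}{2(N-1)}\ln\omega_N+O(k).\tag{7.6}$$

**Proof.** (i) By a linear change of variables, it suffices to treat $f(x)=|x|^2/2$ with $H_0$ arbitrarily close to $I$. Take $\omega_N=\omega$ and the other data from Lemma 7.1. Suppose that

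$$x=\alpha(e+Rz),\qquad I-H=\epsilon RTR^T,\tag{7.7}$$

where $[e,R]$ is an orthogonal matrix of order $N$ and $\alpha>0$. A unit step gives $x_+=\alpha\epsilon RTz$ and $s=-\alpha(e+Ra)$, where $a=(I-\epsilon T)z$.

Put $e_+=-s/|s|$ and $\Pi=I-e_+e_+^T$. Then $I-H_+=\Pi(I-H)\Pi$ and $R^T\Pi R=J(a)^2$. With $R_+=\Pi RJ(a)^{-1}Q$, the matrix $[e_+,R_+]$ is orthogonal. If $\epsilon>0$ and $a^TTz>0$, the new iterate again has the form (7.7), with

$$\epsilon_+=\mu\epsilon,\qquad\alpha_+=\frac{\alpha\epsilon\,a^TTz}{\sqrt{1+|a|^2}},\tag{7.8}$$

$$T_+=\frac1\mu Q^TJ(a)TJ(a)Q,\qquad z_+=\frac{\sqrt{1+|a|^2}}{a^TTz}\,Q^TJ(a)Tz.\tag{7.9}$$

(ii) The map (7.9) is smooth near $(T,z,\epsilon)=(T_*,a_*,0)$. By (7.1), it fixes $(T_*,a_*)$ when $\epsilon=0$. For the deviations $Y_k=(T_k-T_*,z_k-a_*)$ it reads

$$Y_{k+1}-AY_k=\mathcal R(Y_k,\epsilon_0\mu^k),\tag{7.10}$$

where $A$ is linear, $\mathcal R$ is smooth, $\mathcal R(0,0)=0$ and $\partial_Y\mathcal R(0,0)=0$.

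Choose $\varrho\in(\mu,1)$ different from the moduli of the eigenvalues of $A$. On sequences with the norm $\sup_k\varrho^{-k}|Y_k|$, the operator on the left of (7.10) has a bounded right inverse. It maps a sequence $(X_j)$ to $\sum_{j<k}A^{k-1-j}X_j$ on the spectral subspace with moduli below $\varrho$, and to $-\sum_{j\ge k}A^{k-1-j}X_j$ on the complementary spectral subspace.

The right side of (7.10) has norm $O(\epsilon_0)$ at $Y=0$. Its Lipschitz constant is arbitrarily small on a sufficiently small ball when $\epsilon_0$ is small. By the contraction principle, (7.10) has a solution in this ball for every sufficiently small $\epsilon_0>0$.

(iii) Define $x_0$ and $H_0$ from this solution by (7.7). Then $\|I-H_k\|\le\|I-H_0\|=O(\epsilon_0)$, so all unit steps satisfy (1.1) for small $\epsilon_0$. Since $(T_k,z_k)\to(T_*,a_*)$, relation (7.8) gives $\ln(\alpha_{k+1}/\alpha_k)=k\ln\mu+O(1)$. Summation yields (7.6). Finally, $\omega_N\le1/2$ by Theorem 6.1. □

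Table 1 translates these results into the number of iterations needed to reach $|x_k-x^*|\le\varepsilon$ under Assumption 5.1. Factors $1+o(1)$ as $\varepsilon\to0$ on a fixed problem are omitted, and $L=\sqrt{(N-1)\ln(1/\varepsilon)}$. By Theorem 5.1, each iteration eventually costs one evaluation of $f$ and its gradient.

| Method | Iterations | Valid for |
|---|---|---|
| BFGS | at most $1.70\,L$ | every problem |
| BFGS | at least $1.56\,L$ | a quadratic in every dimension $N\ge2$ |
| Algorithm 4.2 | at most $1.39\,L$ | every problem |
| Algorithm 4.3 | at most $(3N+1)\log_2\ln(1/\varepsilon)$ | every problem |

Table 1. Asymptotic iteration counts.

The comparison is between worst cases. It does not assert that a corrected method is faster on each individual problem. The best constant in (1.2) for BFGS is exactly $1/2$ when $N=2$; for $N\ge3$ we have located it only within $(0.44,1/2]$.
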